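# EXACT BLOCK-SPARSE SIGNAL RECONSTRUCTION UNDER BLOCK RIP AT NEARLY THE COST OF ONE PURSUIT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract–** Pursuit algorithms reconstruct a sparse signal exactly by alternating correlation and least-squares steps. For an $L\times N$ sampling matrix and sparsity $K$, their known signal-independent bounds allow order $KLN$ operations for the correlations alone. In this paper, a randomized algorithm named Sampled Block Pursuit (SBP) is presented. Suppose that the block restricted isometry constant of order $2K$ is at most a fixed number below $1/\sqrt2$. Then, with high probability, SBP exactly reconstructs any signal with $K$ nonzero blocks of length $d$ in $NK+L(Kd)^{\omega-1}$ exact arithmetic operations, up to logarithmic factors, where $\omega$ is an exponent of matrix multiplication. The count does not depend on the magnitudes of the coefficients, and the reconstruction is stable under noise. The second term is the standard cost of one least-squares step. The first is at least $d$ times smaller than the number of entries of the matrix. It is also proved that the first term is necessary, up to logarithmic factors, for every algorithm which reads the matrix entry by entry, provided that $2\le K\le N/(200d)$ and $L$ is large enough for random matrices to have the block restricted isometry property.

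**Keywords–** Subspace pursuit, block sparsity, compressed sensing, block RIP, sublinear algorithms

## 1. INTRODUCTION

Compressed Sensing (CS) recovers a sparse vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D$ has $L<N$ rows [1], [2]. If $\mathbf D$ has the Restricted Isometry Property (RIP), this can be done by $l_1$-minimization or by greedy methods [3].

The greedy methods include Orthogonal Matching Pursuit (OMP), CoSaMP, Subspace Pursuit (SP) and Hard Thresholding Pursuit (HTP). Under suitable RIP conditions, each reconstructs a $K$-sparse signal exactly in $O(K)$ iterations [4]–[8]. An iteration correlates the residue with all columns, which takes order $LN$ operations for a general matrix. The factor $K$ can be exchanged for the logarithm of the dynamic range or of the desired precision [5], [6], [9], [10], but that logarithm is not bounded in terms of the dimensions. Stochastic methods for matrices with independent random rows also depend on the precision [11]. Sublinear-time decoders such as [12] need specially designed matrices. A recent preprint [13] announces a strongly polynomial method for linear programming, which would solve the $l_1$ problem in $O(NL^2+L^{50})$ operations.

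When the nonzero coefficients occupy $K$ blocks of length $d$, the corresponding methods are mixed $l_2/l_1$-minimization [14], Block OMP (BOMP) [15] and the Block Subspace Pursuit (BSP) of Kamali et al. [16]. The last work shows that BSP is exact after finitely many iterations if the block RIP constant of order $3K$ is below $0.1672$. Its timing experiments suggest that choosing $K$ blocks together is faster than choosing them one at a time.

This leads to the question of how much work exact block-sparse reconstruction really needs. Neither way of choosing blocks suits every signal. Blocks of similar size can be found together, while a rapidly decaying signal exposes only a few blocks at a time. Both algorithms pay for a full correlation however few blocks it reveals.

In this paper, an algorithm is given which pays about $Ns$ operations of correlation work to find $s$ blocks, with $s$ adapted to the signal. Under a condition weaker than that of [16], it reconstructs the signal with high probability in
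$$\tilde O\big(NK+L(Kd)^{\omega-1}\big)$$
exact arithmetic operations, where $\tilde O$ hides logarithmic factors (Theorem 1). No preprocessing of $\mathbf D$ is needed. Since $L\ge Kd$, the correlation work improves on $KLN$ by a factor of at least $Kd$, up to logarithms, and the whole reconstruction costs at most a polylogarithmic multiple of one BSP iteration. If $d$ and $N/(Kd)^{\omega-1}$ both exceed a suitable power of $\log(LN)$, it is faster than reading $\mathbf D$. In the range of dimensions stated in Theorem 5, no algorithm which reads $\mathbf D$ entrywise can improve the term $NK$ by more than logarithmic factors.

Several tools are borrowed. Estimating inner products by $l_2$-sampling is the basis of sublinear optimization [17]. Sampling from a linear sketch, and estimating a norm from coordinates of unequal precision, come from [18]–[20]. Residues are sampled from sketches drawn in advance in [21]. Fixing variables from an approximate solution goes back to Tardos [22], and treating each sparsity scale separately appears in [12]. We also use the conditional gradient method [23], sketched least squares [24], and delayed elimination in the spirit of [25]. The contribution is a recursion which charges every sampled correlation to blocks certified to be correct, its implementation without forming the residue, and the lower bound.

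Section 2 contains the definitions and four lemmas. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 gives the lower bound and a comparison with other methods, and Section 6 concludes.

## 2. BLOCK SPARSITY, BLOCK RIP AND SAMPLED CORRELATIONS

### a) Block sparsity

Let $N=Md$ and $1\le K\le M$. A vector $\mathbf x\in\mathbb R^N$ consists of blocks $\mathbf x[1],\dots,\mathbf x[M]\in\mathbb R^d$. Its support is the set of indices of its nonzero blocks, and it is called $s$-sparse if there are at most $s$ of them. We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf x\|_{2,1}=\sum_i\|\mathbf x[i]\|$.

The vector $\mathbf x_I$ is obtained by setting the blocks outside $I$ to zero, and $H_s(\mathbf x)$ keeps $s$ blocks of largest norm. The matrix $\mathbf D_I$ consists of the column blocks indexed by $I$, and $\mathbf P_I^\perp$ is the orthogonal projector onto $\operatorname{span}(\mathbf D_I)^\perp$.

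### b) Block RIP

**Definition 1. (Block RIP)** [14] The constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|\mathbf h\|^2\le\|\mathbf D\mathbf h\|^2\le(1+\delta)\|\mathbf h\|^2$ for all $s$-sparse $\mathbf h$. It is denoted by $\delta_{ds}$ in [16].

Only the following weaker property is needed. It consists of a normalization and the block form of the robust null space property [3].

**Definition 2. (Admissible matrix)** Let $0\le\theta<1$ and $\tau>0$. The matrix $\mathbf D$ is $(K,\theta,\tau)$-admissible if
$$\|\mathbf D\mathbf h\|\le\|\mathbf h\|\quad\text{for all $K$-sparse }\mathbf h,\tag{1}$$
$$\|\mathbf h_I\|\le\frac{\theta}{\sqrt K}\|\mathbf h_{I^c}\|_{2,1}+\tau\|\mathbf D\mathbf h\|\quad\text{for all $\mathbf h$ and all }|I|\le K.\tag{2}$$

These conditions force $\tau\ge1$ and $L\ge Kd$. We put $\kappa=2\tau/(1-\theta)\ge2$. By (1), $\|(\mathbf D^T\mathbf r)_I\|\le\|\mathbf r\|$ whenever $|I|\le K$. This bound and (1) hold for $2K$ blocks with an extra factor $\sqrt2$.

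**Lemma 1. (Block RIP implies admissibility)** If $\delta_{2K}\le\delta<1/\sqrt2$, then $\mathbf D/\sqrt2$ is $(K,\theta,\tau)$-admissible, with $\theta$ and $\tau$ depending only on $\delta$.

*Proof:* See Appendix A. The argument is that of Cai and Zhang [26]; see [27] for blocks.

**Lemma 2. (Projected matrix)** Let $\mathbf D$ be admissible, $|T|\le K$ and $\mathbf A=\mathbf P_T^\perp\mathbf D$. Let $\mathbf z$ and $\mathbf x^\circ$ vanish on $T$, let $\mathbf x^\circ$ be $(K-|T|)$-sparse, and put $\mathbf h=\mathbf z-\mathbf x^\circ$. Then
$$\|\mathbf h\|\le\kappa\big(\Delta+\kappa\|\mathbf A\mathbf h\|\big),\qquad\text{where }\Delta=\frac{\|\mathbf z\|_{2,1}-\|\mathbf x^\circ\|_{2,1}}{\sqrt K}.\tag{3}$$
If $\mathbf z$ is also $(K-|T|)$-sparse, then
$$\|\mathbf h\|\le\kappa\|\mathbf A\mathbf h\|.\tag{4}$$

*Proof:* See Appendix B.

### c) Sampled correlations

An *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison, the reading of one entry of the input, or the drawing of one uniform, Gaussian or exponential number. We fix $\omega\in(2,3]$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Ordinary multiplication corresponds to $\omega=3$.

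Given a failure probability $p\in(0,1/2)$, the symbol $\tilde O$ hides a fixed power of $\log(LN/p)$ and a factor depending only on $\kappa$ (in Lemma 4, only on $\varepsilon_1$).

**Lemma 3. (Sampling from a sketch)** Let $0<\varepsilon_0\le1/10$ and $\Lambda\ge1+\ln L$. There is a random matrix $\boldsymbol\Psi$ with $O(\Lambda^2/\varepsilon_0^2)$ rows such that the following holds for any fixed $\mathbf r\in\mathbb R^L$ and positive $R\ge\|\mathbf r\|$. From $\boldsymbol\Psi\mathbf r$ and $R$, a vector $\boldsymbol\xi\in\mathbb R^L$ with at most $5\Lambda$ nonzero entries is computed in $O(L\Lambda)$ operations. With probability at least $1-e^{-\Lambda}$, it equals a random vector $\boldsymbol\xi^*$ which satisfies
$$\|\mathbb E\boldsymbol\xi^*-\mathbf r\|\le4\varepsilon_0\|\mathbf r\|,\qquad\mathbb E\langle\mathbf a,\boldsymbol\xi^*\rangle^2\le4R^2\|\mathbf a\|^2\quad\text{for all }\mathbf a.\tag{5}$$

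*Proof:* See Appendix C.

**Lemma 4. (Approximate block correlations)** Let $\mathbf D$ satisfy (1), and let $1\le s\le K$ and $0<\varepsilon_1<1$. There is a random matrix $\boldsymbol\Phi$ with $\tilde O(sd)$ rows such that the following holds for any fixed $\mathbf r$ and $R\ge\|\mathbf r\|$. Together with $\mathbf D$ and fresh random numbers, $\boldsymbol\Phi\mathbf r$ and $R$ define a vector $\hat{\mathbf g}\in\mathbb R^N$ for which, with probability at least $1-p$,
$$\|(\hat{\mathbf g}-\mathbf D^T\mathbf r)_I\|\le\varepsilon_1R\quad\text{for all }|I|\le s.$$
All the norms $\|\hat{\mathbf g}[i]\|$ are computed in $\tilde O(Ns+Lsd)$ operations. Any one block $\hat{\mathbf g}[i]$ is then computed in $\tilde O(sd^2)$ operations.

*Proof:* See Appendix D.

## 3. THE SBP ALGORITHM

The algorithm keeps a set $T$ of accepted blocks, which only grows, and a trial vector $\mathbf z$ outside $T$, whose support is revised as in BSP. The residue of a vector $\mathbf w$ and its norm are
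$$\mathbf r_T(\mathbf w)=\mathbf P_T^\perp(\mathbf y-\mathbf D\mathbf w),\qquad\rho_T(\mathbf w)=\|\mathbf r_T(\mathbf w)\|.$$
The parameters are
$$\alpha=\frac1{120\kappa^3},\qquad\varepsilon=\frac{\alpha^4}{21},\qquad\gamma=\frac{\alpha^6}{162},\qquad J_1=\lceil\gamma^{-1}\ln\alpha^{-2}\rceil,$$
and the least integer $J_2$ with $2^{J_2}>10\kappa\sqrt K/\alpha$.

The residue is never formed. At trial sparsity $s$, the algorithm uses estimates $\hat\rho(\mathbf w)$ and $\hat{\mathbf g}(\mathbf w)$ which are required to satisfy
$$\rho_T(\mathbf w)\le\hat\rho(\mathbf w)\le2\rho_T(\mathbf w),\tag{6}$$
$$\big\|\big(\hat{\mathbf g}(\mathbf w)-\mathbf D^T\mathbf r_T(\mathbf w)\big)_I\big\|\le\varepsilon\rho_T(\mathbf w)\quad\text{for all }|I|\le s.\tag{7}$$
They are constructed in Theorem 4. Algorithm 1 tries to reduce the residue by a constant factor without exceeding sparsity $s$.

---

**Algorithm 1.** Reduce$(\mathbf z,s,R)$

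**Initialize:** $\mathbf w_0=\mathbf z$ and $\psi(\mathbf v)=\dfrac{\alpha R}{\sqrt K}\|\mathbf v\|_{2,1}+\dfrac{\alpha^2}2\|\mathbf v-\mathbf z\|^2$

**Iteration:** for $j=0,\dots,J_1-1$,

1. $\mathbf v_j=$ a minimizer of $\psi(\mathbf v)-\langle\hat{\mathbf g}(\mathbf w_j),\mathbf v\rangle$ over the $s$-sparse vectors vanishing on $T$
2. $\mathbf w_{j+1}=(1-\gamma)\mathbf w_j+\gamma\mathbf v_j$

**Output:** $\mathbf z^+=H_s(\mathbf w_{J_1})$

---

Step 1 separates over blocks. One takes the $s$ largest blocks of $\mathbf z+\alpha^{-2}\hat{\mathbf g}$ outside $T$ and shrinks the norm of each by $R/(\alpha\sqrt K)$, stopping at zero. This needs all the block norms of $\hat{\mathbf g}$, but at most $2s$ of its blocks.

Algorithm 2 always tries a small sparsity first, and doubles it only when the residue stops decreasing. It accepts blocks when doubling produces a very large decrease.

---

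**Algorithm 2.** SBP Algorithm

**Input:** $\mathbf D$, $\mathbf y$, $K$, $d$, $\kappa$, $p$

**Initialize:** $T=\varnothing$, and $\bar K=$ the least power of two larger than $K$

**Procedure** Pursue$(k)$:

1. Let $T_0$ be the current $T$. If $k=1$, put $\mathbf z=\mathbf 0$ and go to step 3.
2. Call Pursue$(k/2)$. If it succeeds, call it again. If both calls succeed, return *success*. Otherwise let $\mathbf z$ be the vector returned by the unsuccessful call.
3. Put $s=\min(2k-1,\,K-|T|)$ and repeat $J_2$ times:
   - Put $R=\hat\rho(\mathbf z)$. If $s=0$ or $R=0$, return $\mathbf z$.
   - Compute $\mathbf z^+=$ Reduce$(\mathbf z,s,R)$. If $\hat\rho(\mathbf z^+)>R/2$, return $\mathbf z$. Otherwise replace $\mathbf z$ by $\mathbf z^+$.
4. Add to $T$ the indices of the $k-|T\setminus T_0|$ largest nonzero blocks of $\mathbf z$, and return *success*.

**Output:** Let $\mathbf z$ be the vector returned by Pursue$(\bar K)$. The estimate $\hat{\mathbf x}$ is the least-squares solution supported on $T\cup\operatorname{supp}(\mathbf z)$.

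---

If a step cannot be carried out, or if $|T|$ exceeds $K$, the algorithm stops and outputs $\mathbf 0$. The analysis shows that this happens only when a random estimate fails.

## 4. ANALYSIS OF SBP

The main result is the following theorem.

**Theorem 1.** Let $\mathbf D$ be $(K,\theta,\tau)$-admissible and let $\mathbf y\in\mathbb R^L$ be arbitrary. SBP performs
$$\tilde O\big(NK+L(Kd)^{\omega-1}\big)\tag{8}$$
operations and reads $\tilde O(NK+LKd)$ entries of $\mathbf D$. With probability at least $1-p$ over its own random choices, its output is $K$-sparse and satisfies
$$\|\hat{\mathbf x}-\mathbf x\|\le121\kappa^4\,\|\mathbf y-\mathbf D\mathbf x\|\quad\text{for every $K$-sparse }\mathbf x.\tag{9}$$
In particular, if $\mathbf y=\mathbf D\mathbf x$ for a $K$-sparse $\mathbf x$, then $\hat{\mathbf x}=\mathbf x$.

By Lemma 1, after dividing $\mathbf D$ and $\mathbf y$ by $\sqrt2$, the theorem applies whenever $\delta_{2K}\le\delta<1/\sqrt2$. This includes the condition $\delta_{3K}<0.1672$ of [16].

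Three further theorems are needed for the proof. Let $\mathbf x^*$ minimize $\|\mathbf y-\mathbf D\mathbf x\|$ over the $K$-sparse vectors, with support $S$ and minimum value $\rho^*$. For $T\subseteq S$, put
$$\mathbf A=\mathbf P_T^\perp\mathbf D,\qquad\mathbf x'=\mathbf x^*_{S\setminus T},\qquad\sigma_T(s)=\|\mathbf x'-H_s(\mathbf x')\|.$$
Since $\rho_T(\mathbf x')\le\rho^*$, condition (1) gives
$$\rho_T\big(H_s(\mathbf x')\big)\le\sigma_T(s)+\rho^*.\tag{10}$$

Call $\mathbf z$ *feasible* if it vanishes on $T$ and is $(K-|T|)$-sparse. Then $\mathbf r_T(\mathbf z)$ has the form $\mathbf y-\mathbf D\mathbf x$ with $\mathbf x$ being $K$-sparse. Together with (4), this gives
$$\rho^*\le\rho_T(\mathbf z),\qquad\|\mathbf z-\mathbf x'\|\le\kappa\big(\rho_T(\mathbf z)+\rho^*\big)\le2\kappa\rho_T(\mathbf z).\tag{11}$$

Call $\mathbf z$ *$s$-stalled* if it is feasible and $s$-sparse, and
$$\alpha\rho_T(\mathbf z)\le\sigma_T(s)+\rho^*.\tag{12}$$
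By (10), the zero vector is $0$-stalled.

**Theorem 2.** Let $T\subseteq S$ and $1\le s\le K-|T|$. Let $\mathbf z$ be feasible and $s$-sparse, and let $R>0$ satisfy
$$\rho_T(\mathbf z)\le R,\qquad\sigma_T(s)+\rho^*\le\alpha R.$$
If (7) holds in every step of Reduce$(\mathbf z,s,R)$, then $\rho_T(\mathbf z^+)\le R/4$.

*Proof:* By scaling, assume $R=1$. Put $\mathbf x^\circ=H_s(\mathbf x')$. By (10) and (4), $\rho_T(\mathbf x^\circ)\le\alpha$ and $\|\mathbf z-\mathbf x^\circ\|\le2\kappa$. Define the convex function
$$F(\mathbf w)=\tfrac12\rho_T(\mathbf w)^2+\psi(\mathbf w)-\frac{\alpha}{\sqrt K}\|\mathbf x^\circ\|_{2,1}.$$
For $K$-sparse $\mathbf u$ and arbitrary $\mathbf w$, we have $\|\mathbf u\|_{2,1}-\|\mathbf w\|_{2,1}\le\sqrt K\|\mathbf u-\mathbf w\|$. Hence
$$F(\mathbf z)\le\tfrac12+2\kappa\alpha\le1,\qquad F(\mathbf x^\circ)\le3\kappa^2\alpha^2,$$
and, for every $\mathbf w$,
$$F(\mathbf w)-\tfrac12\rho_T(\mathbf w)^2\ge-2\kappa\alpha-\alpha\|\mathbf w-\mathbf z\|+\tfrac{\alpha^2}2\|\mathbf w-\mathbf z\|^2\ge-1.$$
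Thus $F(\mathbf w)\le1$ implies $\rho_T(\mathbf w)\le2$.

In the first stage, we show that $F(\mathbf w_j)$ becomes small. Suppose inductively that $F(\mathbf w_i)\le1$ for all $i\le j$. Write $\mathbf g=\mathbf D^T\mathbf r_T(\mathbf w_j)$ and $\hat{\mathbf g}=\hat{\mathbf g}(\mathbf w_j)$. On any set $I$ of at most $2s$ blocks,
$$\|(\hat{\mathbf g}-\mathbf g)_I\|\le3\varepsilon,\qquad\|\hat{\mathbf g}_I\|\le2\sqrt2+3\varepsilon\le3-\alpha.$$
Comparing the minimizer $\mathbf v_j$ with $\mathbf z$ gives $\frac{\alpha^2}2\|\mathbf v_j-\mathbf z\|^2\le3\|\mathbf v_j-\mathbf z\|$. Therefore
$$\|\mathbf v_j-\mathbf z\|\le6\alpha^{-2},\qquad\|\mathbf v_j-\mathbf x^\circ\|\le7\alpha^{-2},\qquad\|\mathbf A(\mathbf v_j-\mathbf z)\|\le9\alpha^{-2}.$$
The same bounds hold for the earlier $\mathbf v_i$. As $\mathbf w_j$ is a convex combination of these and $\mathbf z$, we get $\|\mathbf A(\mathbf v_j-\mathbf w_j)\|\le18\alpha^{-2}$.

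Comparing $\mathbf v_j$ with $\mathbf x^\circ$ gives
$$\psi(\mathbf v_j)-\langle\mathbf g,\mathbf v_j\rangle\le\psi(\mathbf x^\circ)-\langle\mathbf g,\mathbf x^\circ\rangle+21\varepsilon\alpha^{-2}.$$
The gradient of $\frac12\rho_T^2$ at $\mathbf w_j$ is $-\mathbf g$. Expanding this quadratic and using convexity, we obtain
$$\begin{aligned}
F(\mathbf w_{j+1})&\le F(\mathbf w_j)+\gamma\big[\psi(\mathbf v_j)-\psi(\mathbf w_j)-\langle\mathbf g,\mathbf v_j-\mathbf w_j\rangle\big]+162\gamma^2\alpha^{-4}\\
&\le(1-\gamma)F(\mathbf w_j)+\gamma\big[F(\mathbf x^\circ)+21\varepsilon\alpha^{-2}+162\gamma\alpha^{-4}\big]\\
&\le(1-\gamma)F(\mathbf w_j)+4\gamma\kappa^2\alpha^2.
\end{aligned}$$
This continues the induction. By the choice of $J_1$, it also gives $F(\mathbf w_{J_1})\le5\kappa^2\alpha^2$.

In the second stage, we apply Lemma 2 to $\mathbf h=\mathbf w_{J_1}-\mathbf x^\circ$. Put $\rho=\rho_T(\mathbf w_{J_1})$, so that $\|\mathbf A\mathbf h\|\le\rho+\alpha$. The bound on $F$ and inequality (3) give
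$$\tfrac12\rho^2+\alpha\Delta\le5\kappa^2\alpha^2,\qquad\Delta\ge-\kappa(\rho+\alpha).$$
It follows that $\Delta\le5\kappa^2\alpha$ and $(\rho-\kappa\alpha)^2\le12\kappa^2\alpha^2$. Thus $\rho+\alpha\le5\kappa\alpha$, and (3) yields $\|\mathbf h\|\le10\kappa^3\alpha$.

Finally, $\mathbf z^+$ is a best $s$-sparse approximation of $\mathbf w_{J_1}$, so $\|\mathbf z^+-\mathbf x^\circ\|\le2\|\mathbf h\|$. Therefore
$$\rho_T(\mathbf z^+)\le\alpha+20\sqrt2\,\kappa^3\alpha\le30\kappa^3\alpha=\tfrac14.\qquad\blacksquare$$

The next theorem shows that a stall at sparsity $k-1$, followed by a large decrease of the residue, certifies $k$ correct blocks.

**Theorem 3.** Let $T\subseteq S$, let $\mathbf z_0$ be $(k-1)$-stalled, and let $\mathbf z$ be feasible with
$$\rho_T(\mathbf z)<\frac{\alpha}{5\kappa\sqrt K}\,\rho_T(\mathbf z_0).\tag{13}$$
Then $\mathbf z$ has at least $k$ nonzero blocks, and the indices of its $k$ largest blocks belong to $S\setminus T$.

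*Proof:* Put $\rho=\rho_T(\mathbf z)$. By (11), (12) and (13),
$$\sigma_T(k-1)\ge\alpha\rho_T(\mathbf z_0)-\rho^*>(5\kappa\sqrt K-1)\rho.$$
Let $a$ be the $k$-th largest block norm of $\mathbf z$, with $a=0$ if there are fewer than $k$ nonzero blocks. By (11),
$$\sigma_T(k-1)\le\|\mathbf x'-H_{k-1}(\mathbf z)\|\le2\kappa\rho+\sqrt K\,a.$$
Together these give $a>2\kappa\rho\ge\|\mathbf z-\mathbf x'\|$. Every block of $\mathbf z$ outside $S\setminus T$ has norm at most $\|\mathbf z-\mathbf x'\|$, so it is not among the $k$ largest. $\blacksquare$

It remains to supply the estimates. Forming the residue at every call would take order $LKd$ operations up to about $K$ times, which may exceed (8). We instead pass sketches down the recursion and update them in batches.

**Theorem 4.** The estimates can be produced so that, with probability at least $1-p$, conditions (6) and (7) hold at every use. With this construction, SBP obeys the bounds of Theorem 1 on operations and entries read.

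*Proof:* The proof is divided into construction, accuracy and cost.

*Construction.* The possible calls of Pursue form a complete binary tree with $\ell=1+\log_2\bar K$ levels. Put $\chi=\varepsilon^2/(16\ell)$ and $c_0=2(J_1+1)$. At a node of size $k$, estimates are requested only for $c_0k$-sparse vectors. Define
$$V(m)=\{c\,\mathbf y-\mathbf D\mathbf w:\ c\in\mathbb R,\ \mathbf w\text{ is $m$-sparse}\}.$$
This is a union of at most $M^m$ subspaces of dimension at most $md+1$.

Before the run, we draw the following independent matrices for each node $\nu$ of size $k$.

- $J_1J_2$ copies of the matrix $\boldsymbol\Phi$ of Lemma 4, for sparsity $\min(2k,K)$ and accuracy $\varepsilon_1=\varepsilon/4$.
- A scaled Gaussian matrix $\mathbf G_\nu$ with $\tilde O(kd)$ rows such that, for any fixed $L\times L$ matrix $\boldsymbol\Pi$, with high probability
$$\|\boldsymbol\Pi\mathbf b\|\le\|\mathbf G_\nu\boldsymbol\Pi\mathbf b\|\le(1+\chi)\|\boldsymbol\Pi\mathbf b\|\quad\text{for all }\mathbf b\in V(2c_0k).\tag{14}$$

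For (14), recall that the singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [28]. A union bound over the subspaces shows that $O(\chi^{-2}c_0k(d+\log(LN/p)))$ rows suffice. Each matrix is given failure probability $p/(2\bar K(J_1J_2+1))$.

Let $\boldsymbol\Omega_\nu$ be the stack of all matrices belonging to $\nu$ and its descendants. Each level contributes $\tilde O(kd)$ rows, so $\boldsymbol\Omega_\nu$ has $\tilde O(kd)$ rows.

On entering $\nu$, the algorithm holds the product $\boldsymbol\Omega_\nu\boldsymbol\Pi_\nu$, where $\boldsymbol\Pi_\nu$ is an $L\times L$ matrix which is not itself computed. At the root, $\boldsymbol\Pi_\nu=\mathbf I$. If $U=T\setminus T_0$ is the set accepted since entering $\nu$, define
$$\boldsymbol\Pi_\nu^U=\boldsymbol\Pi_\nu-\boldsymbol\Pi_\nu\mathbf D_U(\mathbf G_\nu\boldsymbol\Pi_\nu\mathbf D_U)^\dagger\mathbf G_\nu\boldsymbol\Pi_\nu,\tag{15}$$
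with $\boldsymbol\Pi_\nu^\varnothing=\boldsymbol\Pi_\nu$. The product $\boldsymbol\Omega_\nu\boldsymbol\Pi_\nu^U$ can be computed from $\boldsymbol\Omega_\nu\boldsymbol\Pi_\nu$ and $\mathbf D_U$. When a child is called, its matrix $\boldsymbol\Pi$ is the current $\boldsymbol\Pi_\nu^U$, and it receives its own rows of this product.

In step 3, for a vector $\mathbf w$, put $\tilde{\mathbf r}=\boldsymbol\Pi_\nu^U(\mathbf y-\mathbf D\mathbf w)$. The stored product gives $\mathbf G_\nu\tilde{\mathbf r}$ and $\boldsymbol\Phi\tilde{\mathbf r}$. We define $\hat\rho(\mathbf w)=\|\mathbf G_\nu\tilde{\mathbf r}\|$. We obtain $\hat{\mathbf g}(\mathbf w)$ from Lemma 4, applied to $\tilde{\mathbf r}$ and $R=\hat\rho(\mathbf w)$ with an unused copy of $\boldsymbol\Phi$.

*Accuracy.* Until a random matrix is used, its rows are only multiplied on the right, and they influence no decision. Hence $\mathbf G_\nu$ is independent of $\boldsymbol\Pi_\nu$, and each $\boldsymbol\Phi$ is independent of the pair $(\tilde{\mathbf r},R)$ to which it is applied. With probability at least $1-p$, therefore, (14) holds for $\boldsymbol\Pi_\nu$ at every visited node, and every use of Lemma 4 with $R\ge\|\tilde{\mathbf r}\|$ succeeds. Assume this event.

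We claim that, at a node of size $k$ and depth $j$, the range of $\boldsymbol\Pi_\nu-\mathbf I$ lies in $\operatorname{span}(\mathbf D_{T_0})$ and
$$\|\boldsymbol\Pi_\nu\mathbf b\|\le(1+\chi)^j\|\mathbf P_{T_0}^\perp\mathbf b\|\quad\text{for all }\mathbf b\in V(2c_0k).\tag{16}$$
This is clear at the root. Suppose it holds at $\nu$. By (15), the range of $\boldsymbol\Pi_\nu^U-\mathbf I$ lies in $\operatorname{span}(\mathbf D_T)$. Since $|U|\le k$, we have $\mathbf b-\mathbf D_U\mathbf c\in V(2c_0k)$ for all $\mathbf b\in V(c_0k)$ and all $\mathbf c$. For such $\mathbf b$, (14) and (16) give
$$\|\mathbf P_T^\perp\mathbf b\|\le\|\boldsymbol\Pi_\nu^U\mathbf b\|\le\|\mathbf G_\nu\boldsymbol\Pi_\nu^U\mathbf b\|=\min_{\mathbf c}\|\mathbf G_\nu\boldsymbol\Pi_\nu(\mathbf b-\mathbf D_U\mathbf c)\|\le(1+\chi)^{j+1}\|\mathbf P_T^\perp\mathbf b\|.\tag{17}$$
This proves the claim for the children, whose size is $k/2$.

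Since $(1+\chi)^{2\ell}\le1+\varepsilon^2/4$, inequality (17) proves (6) and $\hat\rho(\mathbf w)\ge\|\tilde{\mathbf r}\|$. The difference $\tilde{\mathbf r}-\mathbf r_T(\mathbf w)$ lies in $\operatorname{span}(\mathbf D_T)$, so it is orthogonal to $\mathbf r_T(\mathbf w)$. By (17), its norm is at most $\varepsilon\rho_T(\mathbf w)/2$. Lemma 4 contributes a further error of at most $\varepsilon\hat\rho(\mathbf w)/4\le\varepsilon\rho_T(\mathbf w)/2$. With (1), this proves (7).

Moreover, for $\mathbf c\ne\mathbf 0$, inequalities (14) and (4) give
$$\|\mathbf G_\nu\boldsymbol\Pi_\nu\mathbf D_U\mathbf c\|\ge\|\mathbf P_{T_0}^\perp\mathbf D_U\mathbf c\|>0.$$
Thus the pseudoinverse in (15) is obtained by inverting a positive definite Gram matrix.

*Cost.* Recall that $kd\le2Kd\le2L$. A node performs at most two updates (15). Each consists of one inversion of order at most $kd$ and a bounded number of matrix products, in which one dimension is $\tilde O(L)$ and the other two are $\tilde O(kd)$. This takes $\tilde O(L(kd)^{\omega-1})$ operations and reads $O(Lkd)$ entries.

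A node also requests $\tilde O(1)$ estimates. Forming $\mathbf y-\mathbf D\mathbf w$ and its sketch takes $\tilde O(Lkd)$ operations. By Lemma 4, the block norms and the $O(k)$ blocks needed by Algorithm 1 take $\tilde O(Nk+Lkd+k^2d^2)=\tilde O(Nk+Lkd)$ operations.

There are at most $\bar K/k$ nodes of size $k$. Summing over the $\ell$ levels gives the stated bounds. Drawing the matrices and solving the final least-squares problem fit within them. $\blacksquare$

Theorem 1 can now be proved.

*Proof of Theorem 1:* Assume the event of Theorem 4. We show by induction on $k$ that a call Pursue$(k)$ entered with $T\subseteq S$ preserves this inclusion and has one of two outcomes:

- It succeeds after adding exactly $k$ indices.
- It adds fewer than $k$ indices and returns a $(2k-1)$-stalled vector.

If both recursive calls succeed, the claim is clear. Otherwise, step 3 starts with fewer than $k$ indices added and with a $(k-1)$-stalled vector $\mathbf z_0$. This is also true for $k=1$. Throughout step 3, $\mathbf z$ is feasible and $s$-sparse. Also $\sigma_T(s)=\sigma_T(2k-1)$, because $\mathbf x'$ is $(K-|T|)$-sparse.

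Suppose that step 3 returns $\mathbf z$. If $s=0$, then $\mathbf z=\mathbf x'=\mathbf 0$. If $R=0$, then $\rho_T(\mathbf z)=0$. In both cases (12) holds. In the remaining case, $\hat\rho(\mathbf z^+)>R/2$, so $\rho_T(\mathbf z^+)>R/4$ by (6). Theorem 2 then forces
$$\sigma_T(s)+\rho^*>\alpha R\ge\alpha\rho_T(\mathbf z).$$
Hence the returned vector is $(2k-1)$-stalled.

Suppose instead that all $J_2$ repetitions are completed. Then $\rho_T(\mathbf z_0)>0$, and (6) gives $\rho_T(\mathbf z)\le2^{1-J_2}\rho_T(\mathbf z_0)$. This implies (13). By Theorem 3, step 4 can be carried out and adds only indices of $S\setminus T$. The induction is complete.

Since $\bar K>|S|$, the root call cannot succeed. It returns a $(2\bar K-1)$-stalled vector $\mathbf z$, and $\sigma_T(2\bar K-1)=0$. Thus $\hat{\mathbf x}$ is $K$-sparse and
$$\|\mathbf y-\mathbf D\hat{\mathbf x}\|\le\rho_T(\mathbf z)\le\rho^*/\alpha.$$
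For any $K$-sparse $\mathbf x$, inequality (4) with $T=\varnothing$ gives $\|\hat{\mathbf x}-\mathbf x\|\le\kappa(1+1/\alpha)\|\mathbf y-\mathbf D\mathbf x\|$, which implies (9). $\blacksquare$

In the noiseless case, the equality $\mathbf D\hat{\mathbf x}=\mathbf y$ can be checked in $O(LKd)$ operations, and by (4) it certifies the answer. Repeating SBP until the check passes gives an algorithm which is always correct and has expected cost (8).

## 5. LOWER BOUND AND COMPARISON

**A)** We first show that the term $NK$ is necessary, even under the hypothesis of [16].

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $M\ge200K$ and $L\ge CK(d+\ln(M/K))$. Consider a randomized algorithm which receives $\mathbf y=\mathbf D\mathbf x$ and adaptively reads at most $Q$ entries of $\mathbf D$, with no limit on its computation. Suppose that it outputs $\mathbf x$ with probability at least $2/3$ for every $\mathbf D$ with $\delta_{3K}<0.1672$ and every $K$-sparse $\mathbf x$. Then
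$$Q\ge\frac{cNK}{\ln^2(LN)}.$$

*Proof:* Put $n=Kd$, $\Lambda=2\ln(400LN)$ and $q=\lfloor n/(52\Lambda^2)\rfloor$. Since $Mn=NK$, it suffices to derive a contradiction from $Q\le M(q+1)/200$.

Let $\sqrt L\,\mathbf D$ have independent fair signs as entries. Let $S$ be a uniformly random set of $K$ blocks, and let $\mathbf x$ have all entries equal to one on $S$ and zero elsewhere. Then $Y_j=\sqrt L\,y_j$ is a sum of $n$ signs, and $\mathbf Y$ is independent of $S$.

Such a matrix preserves squared norms within $10\%$ on a fixed subspace of dimension $3n$, except with probability $2e^{C'n-c'L}$ for absolute constants $C',c'>0$ [29]. A union bound gives $\delta_{3K}\le0.1$ with probability at least $0.99$. After fixing its random choices, we have a deterministic algorithm which finds $S$ with probability at least $0.66$. We may assume that it reads no entry twice.

Say that a block is *opened* when it is read for the $(q+1)$-th time. At the end, we also open the support of the output, if it has at most $K$ blocks. At most $M/200+K\le M/100$ blocks are opened. We stop the experiment, without answering any pending read, as soon as at least $K/2$ blocks of $S$ have been opened. Call this event $W$. It occurs whenever the algorithm would succeed.

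A read in a block of $S$ is *early* if the block is not yet opened, and *late* otherwise. At a given time and in a given row $j$, let

- $a$ be the number of unread entries in the blocks of $S$;
- $t$ be $Y_j$ minus the sum of the signs already read in these blocks;
- $e$ be the number of early reads, and $u$ the sum of their signs.

Late reads lie in fewer than $K/2$ blocks, so $a+e\ge n/2$.

Under the true law $\mathbb P$, given $S$, $\mathbf Y$ and the past, a read outside $S$ is a fair sign and a read in $S$ has mean $t/a$. Define a second law $\mathbb Q$ with the same distribution of $(S,\mathbf Y)$. Under $\mathbb Q$, the late reads of row $j$ are drawn without replacement from $n$ signs with sum $Y_j$, and all other reads are fair. A late read then has mean $(t+u)/(a+e)$.

Under $\mathbb Q$, the answers depend on $S$ only through the opened blocks. Membership of successive opened blocks in $S$ therefore follows sampling without replacement, and
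$$\mathbb Q(W)\le2^K100^{-K/2}\le e^{-K}.\tag{18}$$

We now stop the experiment also if some row violates
$$t^2\le\Lambda a,\qquad u^2\le9\Lambda e.\tag{19}$$
This has $\mathbb P$-probability at most $0.01$. To see this, realize $\mathbb P$ by drawing $n$ independent signs for each row, with $Y_j$ as their sum, and handing them out in order. Then $t$ is the sum of the last $a$ signs. While the first inequality holds, the conditional means of $e$ early reads have total absolute value at most $\sum_{i\le e}\sqrt{\Lambda/i}\le2\sqrt{\Lambda e}$. The remaining part of $u$ is a martingale. The Hoeffding and Azuma inequalities, with a union bound over rows and values of $a$ and $e$, bound the probability of a violation by $4Lne^{-\Lambda/2}\le0.01$.

Let $W'$ be the event that $W$ occurs before such a stop. Then $\mathbb P(W')\ge0.65$ and $\mathbb Q(W')\le e^{-K}$.

Next we bound the relative entropy of the stopped experiments. For signs with means $\mu$ and $\mu'$, it is at most $(\mu-\mu')^2/(1-\mu'^2)$. If $q=0$, there are no early reads and the two laws agree. Otherwise $n\ge128\Lambda$, and (19) gives $|t+u|/(a+e)\le1/2$. An early read then contributes at most
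$$\frac{t^2}{a^2}\le\frac\Lambda a\le\frac{2\Lambda}n\Big(1+\frac ea\Big),$$
and a late read at most
$$\frac43\Big(\frac{te/a-u}{a+e}\Big)^2\le\frac{32\Lambda}{3n^2}\Big(\frac{e^2}a+9e\Big).$$

Let $e_j\le n$ be the final number of early reads in row $j$. Within a row, the values of $a$ at different reads in $S$ are distinct, and there are at most $n/2$ late reads. Row $j$ therefore contributes at most
$$\frac{2\Lambda e_j}n(2+\ln n)+\frac{32\Lambda e_j}{3n}(5.5+\ln n)\le\frac{13\Lambda^2e_j}n.$$
Since $\sum_je_j\le Kq$, the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K/4$. The data processing inequality gives
$$\mathbb P(W')\ln\frac1{\mathbb Q(W')}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.$$
Thus $\mathbb P(W')\le1/4+(\ln2)/K<0.6$, a contradiction. $\blacksquare$

**B)** Table 1 compares the bounds on the work spent correlating residues with the columns of a general matrix. Least-squares work is additional. For SBP, all remaining work is $\tilde O(L(Kd)^{\omega-1})$ in total. Here $x_{\min}$ denotes the smallest nonzero magnitude in $\mathbf x$.

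**Table 1.** Bounds on correlation work for exact reconstruction

| Method | Condition | Correlation work |
|---|---|---|
| OMP, CoSaMP, SP, HTP [4]–[8] | RIP, $d=1$ | $O(KLN)$ |
| SP, signal-dependent bound [6] | RIP, $d=1$ | $O(LN\log(2\lVert\mathbf x\rVert/x_{\min}))$ |
| BOMP [15] | small block coherence | $O(KLN)$ |
| BSP [16] | $\delta_{3K}<0.1672$ | $O(LN)$ per iteration |
| SBP (randomized) | $\delta_{2K}\le\delta<1/\sqrt2$ | $\tilde O(NK)$ in total |

If the dimensions satisfy the assumptions of Theorem 5 and $NK\ge L(Kd)^{\omega-1}$, then Theorems 1 and 5 show that the complexity of exact reconstruction is $NK$, up to logarithmic factors.

These results concern exact arithmetic and matrices given by their entries. The constants are large, and no claim is made about floating-point behavior or speed at small dimensions. A matrix with a fast transform has cheaper correlations than those in the table. We also do not prove that the least-squares term in (8) is necessary.

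## 6. CONCLUSION

A randomized pursuit algorithm, SBP, was introduced for block-sparse signals. If $\delta_{2K}\le\delta<1/\sqrt2$, or more generally if the matrix is admissible with fixed constants, it reconstructs any block $K$-sparse signal exactly, with high probability, in $\tilde O(NK+L(Kd)^{\omega-1})$ arithmetic operations. Neither the number of pursuit stages nor the dynamic range of the signal multiplies this cost. Under the dimension assumptions of Theorem 5, every algorithm must read $NK$ entries of the matrix in the worst case, up to logarithmic factors. In that range, SBP is therefore optimal up to logarithmic factors and the cost of one least-squares problem on a known support.

## APPENDIX A. PROOF OF LEMMA 1

Put $\mathbf D'=\mathbf D/\sqrt2$ and $\delta'=\sqrt2\,\delta<1$. Condition (1) for $\mathbf D'$ is immediate. For (2), it suffices to consider $\mathbf h\ne\mathbf 0$ and the set $I$ of its $K$ largest blocks. Let
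$$a=\|\mathbf h_I\|,\qquad b=\|\mathbf h_{I^c}\|_{2,1}/\sqrt K,\qquad m=\max(a,b).$$

The numbers $t_i=\sqrt K\|\mathbf h[i]\|/m$, $i\notin I$, lie in $[0,1]$ and have sum at most $K$. The polytope defined by these constraints has $0/1$ vertices. Hence there is a random subset of $I^c$, of size at most $K$, which contains $i$ with probability $t_i$. Put $\mathbf u[i]=\mathbf h[i]/t_i$ on this subset and zero elsewhere. Then $\mathbb E\mathbf u=\mathbf h_{I^c}$ and $\|\mathbf u\|\le m$.

With $c=1/\sqrt2$, the block RIP gives
$$\begin{aligned}
4c\langle\mathbf D\mathbf h_I,\mathbf D\mathbf h\rangle&=\mathbb E\|\mathbf D((1+c)\mathbf h_I+c\mathbf u)\|^2-\mathbb E\|\mathbf D((1-c)\mathbf h_I-c\mathbf u)\|^2\\
&\ge4ca^2-2\delta\big((1+c^2)a^2+c^2m^2\big).
\end{aligned}$$
Therefore
$$a^2-\delta'(3a^2+m^2)/4\le2a\|\mathbf D'\mathbf h\|.$$

Set $\theta^2=\delta'/(4-3\delta')<1$ and $\tau=2/(1-\delta')$. If $m=a$, then $a\le\tau\|\mathbf D'\mathbf h\|$. If $m=b$, then $a^2\le\theta^2b^2+\tau a\|\mathbf D'\mathbf h\|$. In both cases, $a\le\theta b+\tau\|\mathbf D'\mathbf h\|$. $\blacksquare$

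## APPENDIX B. PROOF OF LEMMA 2

Adding to $\mathbf h$ a vector supported on $T$, we obtain $\tilde{\mathbf h}$ with $\mathbf D\tilde{\mathbf h}=\mathbf A\mathbf h$ and $\|\mathbf h\|\le\|\tilde{\mathbf h}\|$. Put $I=T\cup\operatorname{supp}(\mathbf x^\circ)$ and $\beta=\|\tilde{\mathbf h}_{I^c}\|_{2,1}/\sqrt K$. The triangle inequality and (2) give
$$\Delta\ge\beta-\|\tilde{\mathbf h}_I\|\ge(1-\theta)\beta-\tau\|\mathbf A\mathbf h\|.\tag{B.1}$$

Let $I'$ index the $K$ largest blocks of $\tilde{\mathbf h}$, and put $a=\|\tilde{\mathbf h}_{I'}\|$. The remaining block norms are at most $a/\sqrt K$ and have sum at most $\sqrt K\beta$. Hence $\|\tilde{\mathbf h}\|^2\le a^2+a\beta$, while (2) gives $a\le\beta+\tau\|\mathbf A\mathbf h\|$. Using (B.1),
$$\|\mathbf h\|\le\sqrt2\big(\beta+\tau\|\mathbf A\mathbf h\|\big)\le\frac{\sqrt2}{1-\theta}\big(\Delta+2\tau\|\mathbf A\mathbf h\|\big),$$
which implies (3).

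If $\mathbf z$ is $(K-|T|)$-sparse, then $\tilde{\mathbf h}$ is $2K$-sparse. In this case (2) gives $a\le\theta a+\tau\|\mathbf A\mathbf h\|$. Since $\|\tilde{\mathbf h}\|\le\sqrt2\,a$, inequality (4) follows. $\blacksquare$

## APPENDIX C. PROOF OF LEMMA 3

We use the CountSketch theorem [30] in the following standard form. For an integer $b\ge1$ and $\Lambda\ge1+\ln L$, there is a random matrix $\mathbf C$ with $O(b\Lambda)$ rows with this property. For every fixed $\mathbf t\in\mathbb R^L$, an estimate $\hat{\mathbf t}$ is computed from $\mathbf C\mathbf t$ in $O(L\Lambda)$ operations, and with probability at least $1-e^{-2\Lambda}$,
$$\|\hat{\mathbf t}-\mathbf t\|_\infty\le\|\mathbf t_{\rm tail}\|/\sqrt b.$$
Here $\mathbf t_{\rm tail}$ is $\mathbf t$ with its $b$ entries of largest magnitude removed.

Let $u_1,\dots,u_L$ be independent and uniform on $(0,1)$. Put
$$b=\lceil4\Lambda/\varepsilon_0^2\rceil,\qquad\boldsymbol\Psi=\mathbf C\operatorname{diag}(u_j^{-1/2}),\qquad t_j=r_j/\sqrt{u_j}.$$
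From $\boldsymbol\Psi\mathbf r=\mathbf C\mathbf t$, compute $\hat{\mathbf t}$ and define
$$\xi_j=\frac{R^2}{\hat t_j\sqrt{u_j}}\ \text{ if }|\hat t_j|\ge R,\qquad\xi_j=0\ \text{ otherwise}.\tag{C.1}$$
If more than $5\Lambda$ entries are nonzero, replace $\boldsymbol\xi$ by $\mathbf 0$.

Let $X=\sum_j\min(t_j^2/R^2,1)$ and $p_j=r_j^2/R^2$, so that $\sum_jp_j\le1$. By concavity,
$$\mathbb EX=\sum_jp_j\big(1+\ln(1/p_j)\big)\le1+\ln L\le\Lambda.$$
The summands of $X$ are independent and lie in $[0,1]$. Thus $\mathbb Ee^X\le e^{2\Lambda}$, and $X\le4\Lambda$ with probability at least $1-e^{-2\Lambda}$.

In that case, at most $4\Lambda\le b$ entries of $\mathbf t$ exceed $R$ in magnitude, and so $\|\mathbf t_{\rm tail}\|^2\le4\Lambda R^2$. With probability at least $1-e^{-\Lambda}$, we therefore have both $X\le4\Lambda$ and $\|\hat{\mathbf t}-\mathbf t\|_\infty\le\varepsilon_0R$. On this event, (C.1) has at most $X/0.81\le5\Lambda$ nonzero entries.

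Define $\boldsymbol\xi^*$ by (C.1), using $\hat{\mathbf t}$ on this event and $\mathbf t$ outside it. If $r_j=0$, then $\xi_j^*=0$. Otherwise we always have
$$(1-\varepsilon_0)\,\mathbf 1\{|t_j|\ge(1+\varepsilon_0)R\}\le\frac{r_j\xi_j^*}{R^2}\le(1+\varepsilon_0)\,\mathbf 1\{|t_j|\ge(1-\varepsilon_0)R\}.$$
Since $\Pr(|t_j|\ge cR)=\min(1,p_j/c^2)$, taking expectations gives $|\mathbb E\xi_j^*-r_j|\le4\varepsilon_0|r_j|$.

The upper bound also shows that $|\xi_j^*|\le B_j$, where $B_j$ depends only on $u_j$ and satisfies $\mathbb EB_j\le1.4|r_j|$ and $\mathbb EB_j^2\le1.5R^2$. By independence,
$$\mathbb E\langle\mathbf a,\boldsymbol\xi^*\rangle^2\le\sum_ja_j^2\,\mathbb EB_j^2+\Big(\sum_j|a_j|\,\mathbb EB_j\Big)^2\le4R^2\|\mathbf a\|^2.\qquad\blacksquare$$

## APPENDIX D. PROOF OF LEMMA 4

If $R=0$, take $\hat{\mathbf g}=\mathbf 0$. Otherwise put
$$\varepsilon_0=\frac{\varepsilon_1}{10},\qquad B=\frac{8d}{\varepsilon_0}\Big(1+\ln\frac{8d}{\varepsilon_0}\Big),\qquad m_*=\Big\lceil\frac{16sB}{\varepsilon_0^2}\Big\rceil=\tilde O(sd).$$
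Let $\Lambda$ be a sufficiently large multiple of $\ln(LN/p)$. The matrix $\boldsymbol\Phi$ consists of $O(\Lambda)$ groups, each containing $m_*$ independent copies of the matrix of Lemma 3.

By a union bound, we may replace all the samples $\boldsymbol\xi$ by the independent vectors $\boldsymbol\xi^*$. Put $\bar{\mathbf r}=\mathbb E\boldsymbol\xi^*$ and $\bar{\mathbf g}=\mathbf D^T\bar{\mathbf r}$. Write $\bar g_{il}$ for entry $l$ of block $i$.

*Single entries.* Let $\mathbf a$ be column $l$ of block $i$, so that $\|\mathbf a\|\le1$ by (1). For $m\le m_*$, average $\langle\mathbf a,\boldsymbol\xi\rangle$ over the first $m$ samples of each group, and let $c_{il}(m)$ be the median of these averages. It is computed in $O(m\Lambda^2)$ operations, and only when needed.

By (5) and Chebyshev's inequality, each average is within $4R/\sqrt m$ of $\bar g_{il}$ with probability at least $3/4$. Hence, except with probability $Nm_*e^{-\Lambda}$,
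$$|c_{il}(m)-\bar g_{il}|\le4R/\sqrt m\quad\text{for all $i$, $l$ and }m\le m_*.\tag{D.1}$$

*Block norms.* In one trial, draw independent standard exponential variables $X_1,\dots,X_d$. If $\sum_l1/X_l>B$, discard the trial and give it the value zero. Otherwise put $m_l=\lceil16s/(\varepsilon_0^2X_l)\rceil\le m_*$, and compute for each block
$$Z_i=\sqrt{\ln2}\;\max_l\frac{|c_{il}(m_l)|}{\sqrt{X_l}}.$$
Since $\sum_lm_l\le d+m_*$, a trial takes $\tilde O(sd)$ operations per block, and $\tilde O(Ns)$ in total.

A trial is discarded with probability at most $\varepsilon_0/4$. Indeed, some $X_l$ is below $\varepsilon_0/(8d)$ with probability at most $\varepsilon_0/8$. The terms $1/X_l$ with $X_l\ge\varepsilon_0/(8d)$ have total mean at most $d(1+\ln(8d/\varepsilon_0))$, and Markov's inequality applies.

By (D.1), in a retained trial $Z_i$ is within $\varepsilon_0R/\sqrt s$ of
$$Z_i^*=\sqrt{\ln2}\;\max_l\frac{|\bar g_{il}|}{\sqrt{X_l}}.$$
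The minimum of independent exponential variables is exponential with the sum of their rates. Thus $Z_i^*$ has the law of $\|\bar{\mathbf g}[i]\|\sqrt{(\ln2)/X}$, with $X$ standard exponential. For $\varepsilon_0\le1/10$,
$$1-2^{-1/(1+\varepsilon_0)^2}\le\frac{1-\varepsilon_0}2,\qquad2^{-1/(1-\varepsilon_0)^2}\le\frac{1-\varepsilon_0}2.$$
These bound the probabilities that $Z_i^*>(1+\varepsilon_0)\|\bar{\mathbf g}[i]\|$ and that $Z_i^*<(1-\varepsilon_0)\|\bar{\mathbf g}[i]\|$, respectively. Counting discarded trials as failures on both sides, each side fails with probability at most $1/2-\varepsilon_0/4$.

Let $\zeta_i$ be the median of $O(\Lambda/\varepsilon_0^2)$ independent trials. By Hoeffding's inequality, except with a further probability $Me^{-\Lambda}$,
$$\big|\zeta_i-\|\bar{\mathbf g}[i]\|\big|\le\varepsilon_0\|\bar{\mathbf g}[i]\|+\varepsilon_0R/\sqrt s\quad\text{for all }i.\tag{D.2}$$

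*Blocks.* Let $\tilde{\mathbf g}[i]=(c_{il}(m_*))_{l\le d}$, which is computed in $\tilde O(sd^2)$ operations. By (D.1) and $B\ge d$, it is within $\varepsilon_0R/\sqrt s$ of $\bar{\mathbf g}[i]$. Define $\hat{\mathbf g}[i]$ as the vector of norm $\zeta_i$ in the direction of $\tilde{\mathbf g}[i]$, using any direction if the latter is zero. Its norm is then known without computing the block. By (D.2),
$$\|\hat{\mathbf g}[i]-\bar{\mathbf g}[i]\|\le\varepsilon_0\|\bar{\mathbf g}[i]\|+3\varepsilon_0R/\sqrt s.$$

For $|I|\le s$, conditions (1) and (5) now give
$$\|(\hat{\mathbf g}-\mathbf D^T\mathbf r)_I\|\le\varepsilon_0\|\bar{\mathbf r}\|+3\varepsilon_0R+\|\bar{\mathbf r}-\mathbf r\|\le9\varepsilon_0R\le\varepsilon_1R.$$
Computing all the samples $\boldsymbol\xi$ takes $\tilde O(Lsd)$ operations. The choice of $\Lambda$ makes the total failure probability at most $p$. $\blacksquare$
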